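# The value of knowing the future when switching an $M/M/\infty$ queue on and off

Claude

*Autonomous unpublished manuscript*

#### Abstract

Feinberg and Zhang found the average-cost optimal policies for switching the full capacity of an $M/M/\infty$ queue when the future is unknown. This paper determines how far those policies can be improved by a controller that knows the future. Interrupted service is resumed, and the running cost $c$ tends to infinity with the other parameters fixed, so that the optimal cost has order $c^{1/2}$. The main result is that knowing all arrival epochs and all service times saves $\Theta(c^{1/6}\log c)$ per unit time. Knowing only the arrival epochs saves $\Theta(c^{1/6})$, and in that case the leading constant is found exactly.

## I. Introduction

Customers reach a facility with infinitely many servers in a Poisson stream of rate $\lambda$. They bring independent exponential service requirements of rate $\mu$. While the facility is on, it serves everyone present. While it is off, all services are suspended. Each customer present costs $h>0$ per unit time, running costs $c>0$ per unit time, and a start-up and a shut-down together cost $s=s_0+s_1>0$.

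Browne and Kella [2] studied policies that shut such a facility down when it empties. Feinberg and Zhang [5], [6] solved the control problem. They proved that the minimal average cost $v$ is attained either by always running or by an $(M,N)$-policy, which stops when the number of customers falls to $M$ and restarts when it reaches $N$. Any further improvement must therefore come from information that their controller lacks. We ask how large it can be.

Let $v_A$ be the minimal average cost when all arrival epochs are known in advance, and let $v_F$ be the minimal cost when all service times are known as well. Set
$$\rho=\lambda/\mu,\qquad x=\sqrt{c\rho/h}.$$
As $c\to\infty$ with the other parameters fixed, we prove that $v=2hx+O(1)$ and
$$v-v_A\sim\kappa\,h\,x^{1/3},\qquad v-v_F=\Theta\big(h\,x^{1/3}\log x\big).\tag{1}$$
Here $W$ is a two-sided standard Brownian motion and
$$\kappa=\mathbb E\max_{t\in\mathbb R}\{W(t)-t^2\}=0.7906\ldots$$
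The second relation in (1) combines an explicit policy with the lower bound $v_F\ge h(2x-Cx^{1/3}\log x)$. This bound holds with an absolute constant for all parameters with $x\ge2$. We also show that learning each service time only when its customer arrives is not enough to obtain the full logarithm.

The rates in (1) have an informal explanation. It is cheapest to keep about $x$ customers in the system, and letting this number swing by $m$ costs about $hm^2/x$ per unit time. In exchange, a controller that knows the arrivals can gain about $h\sqrt m$ from their fluctuations. A controller that knows the service times can do more. It chooses how much service to give between consecutive arrivals, so that unusually many customers leave just before a long shut-down. This is an up-right matching problem, and it raises the gain to $h\sqrt m\log^{3/4}m$. Optimizing over $m$ gives the two rates.

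The closest earlier work concerns other models. Spencer, Sudan and Xu [12] determined the value of lookahead for admission to a single-server queue. Bray [1] found a logarithmic gap between online and offline admission control in an overloaded loss system. Online and offline batching of Poisson requests are compared in [3] and [9]. We know of no earlier estimate of $v-v_A$ or $v-v_F$ for the present model.

Our policy uses Shor's lower bound for up-right matching [11]. The corresponding upper bound is due to Leighton and Shor [8] and to Rhee and Talagrand [10], and our lower bound on $v_F$ adapts Talagrand's proof of it [13], [14]. The added difficulty is that the controller chooses both the departure epochs and the periods of congestion, after seeing all the data.

Section II defines the classes of policies. Section III estimates $v$ and $v_A$, and Section IV estimates $v_F$. Section V deduces (1).

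## II. Problem Formulation

The system starts empty and off. Let $t_0=0$, let $t_1<t_2<\cdots$ be the arrival epochs, and let $S_j$ be the service requirement of customer $j$. A policy selects a function $\delta(t)\in\{0,1\}$ with finitely many switches in bounded intervals. The *running clock* is $u(t)=\int_0^t\delta$. Customer $j$ is present at time $t\ge t_j$ if and only if $u(t)<u(t_j)+S_j$.

Let $X(t)$ be the number of customers present. The cost up to time $t$ is $\int_0^t(hX+c\delta)$ plus the switching costs. The average cost $v^\pi$ of a policy $\pi$ is the upper limit of the expected cost up to time $t$, divided by $t$.

*Definition 1:* A policy is

- *ordinary* if it uses only past arrivals and departures;
- *arrival-informed* if it may also use all the $t_k$;
- *size-aware* if it may use all the $t_k$, and may use $S_j$ from time $t_j$ on;
- *fully informed* if it may use all the $t_k$ and all the $S_j$ from time $0$ on.

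Independent randomization is allowed. The infima of $v^\pi$ over these four classes are $v\ge v_A\ge v_S\ge v_F$.

Put $\eta=\rho+\lambda s/h$. The letters $C$ and $\gamma$ denote positive absolute constants whose values may change between occurrences. In all lemmas and proofs we choose units with $\mu=h=1$. Then $\rho=\lambda$, $x^2=c\lambda$, and the variables $S_j$ and $\tau_k=\lambda(t_k-t_{k-1})$ are independent exponentials of mean 1.

It is convenient to count costs per customer. Define
$$J_k=\lambda\int_0^{t_k}X(t)\,dt+x^2u(t_k),\qquad J^\pi=\limsup_{k\to\infty}\mathbb EJ_k/k .$$
The integral $\int_0^t(X+c\delta)$ is nondecreasing in $t$ and is at most $t(c+\#\{k:t_k\le t\})$. For each $\varepsilon>0$, the event $|\lambda t_k/k-1|>\varepsilon$ has exponentially small probability. Hence $J^\pi$ is the average cost without switching costs. It follows that
$$J^\pi\le v^\pi\le J^\pi+\lambda s,\tag{2}$$
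where the second inequality is for policies that switch on only at time 0 and at arrival epochs. Every policy constructed below has this property. Since no customer receives more service than it requires, we also have
$$\int_0^{t_k}X(t)\delta(t)\,dt\le\sum_{j\le k}S_j.\tag{3}$$

## III. Unknown Service Times

### A. Ordinary Policies

We first estimate the cost of the optimal policy of [5].

**Theorem 1:** For all parameters, $2x-1\le v/h\le2x+\eta$. If $x\ge\max\{1,\rho\}$, then also
$$v/h\le2x+C\big(1+(\lambda s/h)^{2/3}x^{-1/3}\big).\tag{4}$$

*Proof:* Under any arrival-informed policy, departures have intensity $X\delta$. Therefore
$$\mathbb Eu(t_k)\ge\mathbb E\sum_{\text{departure epochs }t<t_k}\frac1{X(t-)}.\tag{5}$$
Let $Y_j=X(t_j)$. At each level $i$, every upward step to $i$ except possibly the last is followed by a downward step from $i$ before $t_k$. So the sum in (5) is at least $\sum_{j\le k}1/Y_j-1-\log k$.

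Under an ordinary policy, arrivals have intensity $\lambda$, so $\lambda\mathbb E\int_0^{t_k}X=\mathbb E\sum_{j\le k}(Y_j-1)$. Since $Y_j+x^2/Y_j\ge2x$, we get $v\ge2x-1$.

For the upper bound, use the $(N-1,N)$-policy with $N=\lceil x\rceil$. It has $X\le x$ when off and $X\ge x$ when on. By (3), $J_k\le(\lambda+x)\sum_{j\le k}S_j+x\lambda t_k$. Now (2) gives $v\le2x+\eta$.

To prove (4), take $M=\lceil x\rceil$ and $N=M+m$, and consider the steady state. The balance equations $\lambda\mathbb P(X=i-1)=i\,\mathbb P(X=i,\delta=1)$ show that the holding and running costs add up to
$$\mathbb E\Big[X+\frac{x^2}{X+1}\Big]=2x-1+\mathbb E\frac{(X+1-x)^2}{X+1}.$$
For $Z=(X-N)^+$, the same equations give $\mathbb E[Z(Z+N)]\le\lambda(\mathbb EZ+1)$. Since $N\ge x\ge\lambda$, this implies $\mathbb EZ^2\le x$.

Moreover, $X\ge x$ and $X+1-x\le m+2+Z$, and each off period contains $m$ arrivals. Thus $v\le2x+1+2(m+2)^2/x+\lambda s/m$. Take $m=\lceil(\lambda sx)^{1/3}\rceil$. ∎

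### B. Known Arrival Epochs

Define
$$\Psi(x)=\mathbb E\min_{i\ge1}\{\tau_1+\dots+\tau_{i-1}+x^2/i\}.$$

**Theorem 2:**

(i) For all parameters, $\Psi(x)\le v_A/h\le\Psi(x)+\eta$.

(ii) As $x\to\infty$, $\Psi(x)=2x-(\kappa+o(1))x^{1/3}$.

Part (ii) is a cube-root expansion of the classical kind studied in [4]. The numerical value of $\kappa$ comes from formulas (1.7) and (2.5) of [7].

*Proof:* (i) For $l\ge d$, put $f_d(l)=\lambda(t_l-t_d)+x^2/(l-d+1)$. Then $\mathbb E\min_lf_d(l)=\Psi(x)$ for every $d$.

Fix an arrival-informed policy, and let $t'_d$ be its $d$th departure epoch. For $d\le k$, let $l_d\ge d$ be the number of arrivals by time $\min\{t'_d,t_k\}$. Then
$$\int_0^{t_k}X=\sum_{d\le k}(\min\{t'_d,t_k\}-t_d)\ge\sum_{d\le k}(t_{l_d}-t_d).$$
If $t'_d<t_k$, then $X(t'_d-)=l_d-d+1$. The remaining indices have $l_d=k$ and contribute at most $1+\log k$ to $\sum_d1/(l_d-d+1)$. By (5),
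$$\mathbb EJ_k\ge\sum_{d\le k}\mathbb Ef_d(l_d)-x^2(1+\log k).$$
Hence $v_A\ge\Psi(x)$.

Conversely, let $l_d^*$ be the least minimizer of $f_d$. The difference $f_{d+1}(l)-f_d(l)$ decreases in $l\ge d+1$, so $l^*_d\le l^*_{d+1}$. Consider the policy that, after exactly $d-1$ departures, is on if and only if $t\ge t_{l^*_d}$.

When this policy is on and awaiting departure $d$, at least $l_d^*-d+1$ customers are present. Given the arrivals, the expected running time for that departure is therefore at most $1/(l_d^*-d+1)$. When the policy is off, monotonicity of $l^*_d$ gives $X(t)\le\#\{d:t_d\le t<t_{l^*_d}\}$. Together with (3), these facts give $\mathbb EJ_k\le k(\Psi(x)+\rho)$. Apply (2).

(ii) Let $R_i=\sum_{j<i}(1-\tau_j)$ and $i_0=\lceil x\rceil$. Since $\mathbb ER_{i_0}=0$,
$$2x-1-\Psi(x)=\mathbb E\max_{i\ge1}\{R_i-R_{i_0}-(i-x)^2/i\}.\tag{6}$$
Fix $\beta\ge1$, restrict the maximum to $|i-x|\le\beta x^{2/3}$, and divide by $x^{1/3}$. By Donsker's theorem the result converges in law to $\max_{|t|\le\beta}\{W(t)-t^2\}$. Doob's inequality bounds its second moment, so the means converge too. The restricted maximum is at least $-1$, as $i=i_0$ shows.

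Now consider a range $\omega<|i-x|\le2\omega$, where $\omega=2^l\beta x^{2/3}$ and $l\ge0$. In this range $(i-x)^2/i\ge\omega^2/(x+2\omega)$, and Doob's inequality gives $\mathbb E\max|R_i-R_{i_0}|^4\le C\omega^2$. We have $(y-z)^+\le y^4/z^3$ for $y,z>0$. So the positive part of the maximum over this range has mean at most $C(x+2\omega)^3/\omega^4$.

These bounds sum over $l$ to at most $C(\beta^{-4}x^{1/3}+1)$. Let $x\to\infty$ and then $\beta\to\infty$ in (6). ∎

## IV. Known Service Times

The next theorem is the central result of the paper.

**Theorem 3:** There are absolute constants $C,\gamma,x_0>0$ with the following properties.

(i) If $x\ge x_0$, then $v_F/h\le2x-\gamma x^{1/3}\log x+\eta$.

(ii) If $x\ge2$, then $v_F/h\ge2x-Cx^{1/3}\log x$.

(iii) If $x\ge2$, then $v_S/h\ge2x-Cx^{1/3}\log^{2/3}x$.

Part (i) is proved in Section IV-B, and the other two parts in Section IV-D.

### A. Reduction to a Static Problem

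*Definition 2:* A *schedule* is a finite or infinite sequence $0\le a_1\le a_2\le\cdots$. For a schedule $a$, let
$$X_l(a)=\#\{j<l:a_j+S_j>a_l\},\qquad F_k(a)=\sum_{l\le k}\tau_lX_l(a)+x^2a_k.$$

The number $a_j$ represents the reading of the running clock when customer $j$ arrives.

**Lemma 4.1:**

(a) Every policy satisfies $J_k\ge F_k(a)$, where $a_j=u(t_j)$.

(b) Let $a$ be an infinite schedule that depends measurably on the service times. Then some fully informed policy $\pi$ has $v^\pi\le\limsup_k\mathbb EF_k(a)/k+\eta$.

*Proof:* (a) On $(t_{l-1},t_l)$ we have $u(t)\le a_l$, and so $X(t)\ge X_l(a)$.

(b) On $(t_{l-1},t_l)$, run the system as long as $u(t)<a_l$. Then $u(t_j)\le a_j$ for all $j$. Whenever the system is off in this interval, $u(t)=a_l$. Each customer $j$ then present has $a_j+S_j\ge u(t_j)+S_j>a_l$, so $X(t)\le X_l(a)$. By (3), $J_k\le F_k(a)+\lambda\sum_{j\le k}S_j$. Apply (2). ∎

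### B. A Policy Based on Up-Right Matching

We use the following theorem of Shor [11].

*Place $m$ independent uniform points in the unit square, and give them independent fair signs. A minus point may be matched to a plus point lying above it and to its right. For large $m$, the expected number of points left unmatched by a maximum matching is at least $\gamma\sqrt m\log^{3/4}m$.*

Let $U_1,\dots,U_m$ be independent and uniform on $[0,1]$. In this subsection, $y$ ranges over the vectors with $0\le y_1\le\dots\le y_m\le1$. Define
$$\Delta_m=\mathbb E\max_y\sum_{j\le m}\big(y_j-I\{U_j<y_j\}\big).\tag{7}$$
The maximum is attained with all $y_j\in\{U_1,\dots,U_m,1\}$, so a maximizer can be chosen measurably.

**Lemma 4.2:**

(a) $\mathbb E\sup_y\sum_j(I\{U_j<y_j\}-y_j)\le\Delta_m$.

(b) $\Delta_m\ge\gamma\sqrt m\log^{3/4}m$ for large $m$.

*Proof:* (a) Replace $(U_j,y_j)$ by $(1-U_{m+1-j},1-y_{m+1-j})$.

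(b) By the deficiency form of Hall's theorem, the number of unmatched minus points equals the largest excess of minus over plus points in a set closed upward and to the right. Its mean is half the mean number of unmatched points. Reflect the vertical coordinate and order the points from left to right. Shor's theorem then gives
$$\mathbb E\max_y\sum_j\epsilon_jI\{U_j<y_j\}\ge\gamma\sqrt m\log^{3/4}m,$$
where the $\epsilon_j$ are independent fair signs, independent of the $U_j$. The sum on the left equals
$$\sum_{\epsilon_j=1}(I\{U_j<y_j\}-y_j)+\sum_{\epsilon_j=-1}(y_j-I\{U_j<y_j\})+\sum_j\epsilon_jy_j.$$
By Jensen's inequality, restoring the omitted centered terms can only increase the expected supremum of either of the first two sums. So each has expected supremum at most $\Delta_m$. The supremum of the third is the largest tail sum of the signs, whose mean is at most $2\sqrt m$. Thus $2\Delta_m+2\sqrt m\ge\gamma\sqrt m\log^{3/4}m$. ∎

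*Proof of Theorem 3(i):* Let $m\le x/3$ be a positive integer. Put $p=3m$, $\ell=p/x\le1$, and
$$G(\phi)=\frac{e^{\ell\phi}-1}{e^\ell-1},\qquad U(S)=G\big(\lceil S/\ell\rceil-S/\ell\big).$$
If $S$ is exponential with mean 1 and $0\le\phi\le1$, then
$$\mathbb P(\lceil S/\ell\rceil-S/\ell<\phi)=\sum_{b\ge1}(e^{-\ell(b-\phi)}-e^{-\ell b})=G(\phi).$$
Hence $U(S)$ is uniform.

*The schedule.* Split the customers into consecutive groups of size $p$, numbered $b=0,1,\dots$. Give the first $2m$ customers of each group the phase $\phi_j=0$. For the last $m$, take a maximizer $y$ in (7) for their values $U(S_j)$, and set $\phi_j=G^{-1}(y_j)$. For customer $j$ in group $b$, let $a_j=\ell(b+\phi_j)$.

This is a schedule, and it is independent of the $\tau_l$. The phase vectors of the groups are independent and identically distributed.

*Counting overlaps.* Say that $j<l$ *overlap* if $a_j+S_j>a_l$, so that $\sum_lX_l(a)$ counts overlapping pairs. We bound the expected number of these pairs whose first member is in group 0. At most $p^2/2$ of them lie within the group.

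For $|w|\le1$, let $Q(S,w)=\#\{b\ge1:S>\ell(b-w)\}$. Uniformly in $w$,
$$q(w):=\mathbb EQ(S,w)=\frac{e^{\ell w}}{e^\ell-1}=\frac1\ell-\frac12+w+O(\ell).$$
Let $(z_1,\dots,z_p)$ be an independent copy of the phase vector. The expected number of overlaps between group 0 and later groups is
$$\mathbb E\sum_{i,j\le p}Q(S_j,\phi_j-z_i)=\mathbb E\sum_{i,j\le p}q(\phi_j-z_i)+\sum_{i\le p}\mathbb E\,\chi(z_i),\tag{8}$$
where, for a fixed $z\in[0,1]$,
$$\chi(z)=\mathbb E\sum_{j\le p}\big[Q(S_j,\phi_j-z)-q(\phi_j-z)\big].$$
Since $\mathbb E\sum_{i,j}(\phi_j-z_i)=0$, the first term on the right of (8) is $px-p^2/2+O(p^2\ell)$.

To estimate $\chi(z)$, subtract the mean-zero sum $\sum_j[Q(S_j,-z)-q(-z)]$. The first $2m$ customers drop out, and we obtain
$$\chi(z)=\mathbb E\sum_{j=2m+1}^{3m}\Big[I\{S_j>\ell z,\ U(S_j-\ell z)<G(\phi_j)\}-e^{-\ell z}G(\phi_j)\Big].$$
The choice of phases gives $\chi(0)=-\Delta_m$.

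For general $z$, let $U'_j=U(S_j-\ell z)$ if $S_j>\ell z$, and let $U_j'$ be a fresh uniform variable otherwise. By lack of memory, the $U'_j$ are independent and uniform. Each bracket is at most $I\{U'_j<G(\phi_j)\}-G(\phi_j)+\ell$. Lemma 4.2(a) therefore gives $\chi(z)\le\Delta_m+m\ell$.

The first $2m$ of the $z_i$ are zero. So the last sum in (8) is at most $-2m\Delta_m+m(\Delta_m+m\ell)$. In total, the expected number of overlaps per group is at most $px-m\Delta_m+Cp^2\ell$.

*The cost.* We have $x^2a_k/k\to x^2\ell/p=x$. By Lemma 4.1(b),
$$v_F\le2x-\Delta_m/3+Cm^2/x+\eta.$$
Take $m=\lfloor\varepsilon x^{2/3}\log^{1/2}x\rfloor$. For large $x$, Lemma 4.2(b) gives
$$\Delta_m/3-Cm^2/x\ge(\gamma\sqrt\varepsilon-C\varepsilon^2)\,x^{1/3}\log x.$$
The coefficient is positive when $\varepsilon$ is a sufficiently small absolute constant. ∎

This policy does not use future arrival epochs. It looks only at the service times of the current and the next group, which contain $O(x^{2/3}\log^{1/2}x)$ customers.

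### C. Uniform Discrepancy Estimates

Fix $n\ge2$. Let $\mathcal A$ be the set of schedules in $[0,n]^n$. For $1\le r\le n$, let $\mathcal B_r$ be the family of unions of at most $r$ intervals $(\alpha,\beta]$ with $0\le\alpha<\beta\le\infty$. For $B\in\mathcal B_r$ and $a\in\mathcal A$, define
$$P_B(z)=\int_0^\infty e^{-t}I\{z+t\in B\}\,dt,\qquad D_B(a)=\sum_{j\le n}\big[I\{a_j+S_j\in B\}-P_B(a_j)\big].$$
By left continuity, suprema over $a$ can be taken over rational schedules.

We need the following consequence of Talagrand's ellipsoid theorem; see [13] and [14, Chapter 4].

*Let $\mathcal L$ be the set of piecewise linear 1-Lipschitz functions on $[0,1]$ that vanish at both ends. There are partitions $\mathcal P_k$ of $\mathcal L$, with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, such that*
$$\sup_{f\in\mathcal L}\sum_{k\ge0}4^k\big(\operatorname{diam}\mathcal P_k(f)\big)^2\le C.\tag{9}$$
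*Here $\mathcal P_k(f)$ is the cell containing $f$, and diameters are measured in $L^2$.*

**Lemma 4.3:** For each $B\in\mathcal B_r$, we have $\mathbb E\sup_{a\in\mathcal A}|D_B(a)|\le C\sqrt{nr}\log^{3/4}n$.

*Proof:* Let $e_1,\dots,e_{2r}$ be a list of real numbers containing all finite endpoints of $B$. Put $\nu=2nr$ and
$$H(z)=\frac1{2r}\sum_i\mathbb P(e_i-S_1<z),\qquad d(a,b)=\frac1n\sum_j|H(a_j)-H(b_j)|.$$
Then $H$ is a continuous distribution function, and
$$\mathbb P\big(I\{\,\cdot+S_j\in B\}\text{ is not constant on }[z,z']\big)\le2r\big(H(z')-H(z)\big).\tag{10}$$

*Rounding.* Split $[0,n]$ into $n_0=\lceil\sqrt{\nu/\log n}\rceil$ intervals, on each of which $H$ grows by at most $1/n_0$. Round every coordinate of a schedule down to the left end of its interval. The set $T$ of rounded schedules has $|T|\le(n+1)^{n_0}$, so $\log|T|\le C\sqrt{\nu\log n}$.

For $b\in T$, let $\zeta(b)$ count the indices $j$ for which $I\{\,\cdot+S_j\in B\}$ is not constant on the interval starting at $b_j$. By (10), $\zeta(b)$ is a sum of independent indicators with total mean at most $\nu/n_0$. If $a$ is rounded to $b$, then $|D_B(a)-D_B(b)|\le\zeta(b)+\nu/n_0$. Furthermore,
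$$\mathbb E\max_b\zeta(b)\le\log\sum_b\mathbb Ee^{\zeta(b)}\le\log|T|+2\nu/n_0\le C\sqrt{\nu\log n}.$$
It remains to bound $D_B$ on $T$.

*Chaining.* Associate with $a\in T$ the staircase from $(0,0)$ to $(1,1)$ that has height $H(a_j)$ over $((j-1)/n,j/n)$. The map $(\xi_1,\xi_2)\mapsto\frac12(\xi_1+\xi_2,\xi_2-\xi_1)$ turns it into the graph of a function $f_a\in\mathcal L$. Comparing areas gives $d(a,b)=2\|f_a-f_b\|_1\le2\|f_a-f_b\|_2$.

Let $K$ be the least positive integer with $2^{2^K}\ge|T|$. Then $2^K\le C\sqrt{\nu\log n}$ and $K\le C\log n$. By choosing representatives of the cells in (9), we obtain maps $\pi_0,\dots,\pi_K$ of $T$ into itself. Here $\pi_0$ is constant, $\pi_K$ is the identity, and $\pi_k$ takes at most $2^{2^k}$ values. The distances $d_k=d(a,\pi_ka)$ satisfy $\sum_k4^kd_k^2\le C$ for every $a$. By Hölder's inequality,
$$\sum_{k\le K}(2^kd_k)^{1/2}\le CK^{3/4}.$$

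The difference $D_B(b)-D_B(b')$ is a sum of independent centered variables bounded by 2. By (10), its variance is at most $\nu d(b,b')$. Bernstein's inequality gives
$$\mathbb P\Big(|D_B(b)-D_B(b')|>\sqrt{2\nu d(b,b')\,y2^k}+2y2^k\Big)\le2e^{-y2^k}.$$
There are at most $4^{2^k}$ pairs $(\pi_ka,\pi_{k-1}a)$. So for $y\ge3$, outside an event of probability at most $Ce^{-y}$, all $a\in T$ satisfy
$$|D_B(a)-D_B(\pi_0a)|\le Cy\big(\sqrt\nu K^{3/4}+2^K\big)\le Cy\sqrt\nu\log^{3/4}n.$$
Finally, $\mathbb E|D_B(\pi_0a)|\le\sqrt n$. ∎

The controller also chooses the set $B$. The next lemma shows that this freedom does not change the order of the bound.

**Lemma 4.4:** There are random variables $L_1(a)$ such that $|D_B(a)|\le L_1(a)\sqrt{nr}$ for all $a\in\mathcal A$, all $r\le n$ and all $B\in\mathcal B_r$. They have the following properties.

(a) $\mathbb E\sup_aL_1(a)^2\le C\log^{3/2}n$.

(b) Suppose that $a$ is random and that each $S_j$ is independent of $(a_1,\dots,a_j,S_1,\dots,S_{j-1})$. Then $\mathbb EL_1(a)^2\le C\log n$.

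*Proof:* Partition $(0,\infty)$ into the cells $(i/n,(i+1)/n]$, $0\le i<2n^2$, and the cell $(2n,\infty)$. Each cell $B$ has $P_B(z)\le1/n$ for $z\in[0,n]$. Let $\mathcal B'_r$ consist of the members of $\mathcal B_r$ that are unions of cells. Then $|\mathcal B'_r|\le(2n^2+2)^{2r}$.

Every $B\in\mathcal B_r$ lies between two sets $B^-\subset B^+$ of $\mathcal B'_r$ that differ in at most $2r$ cells. Hence $D_{B^-}-2r\le D_B\le D_{B^+}+2r$, and we may take
$$L_1(a)=2+\max_{r\le n}\max_{B\in\mathcal B'_r}|D_B(a)|/\sqrt{nr}.$$

Changing one $S_j$ changes $\sup_a|D_B(a)|$ by at most 1. By the bounded differences inequality, this supremum exceeds its mean by $t$ with probability at most $e^{-2t^2/n}$. Take $t^2=nr(\log(2n^2+2)+y)$ with $y\ge1$, sum over $B$ and $r$, and use Lemma 4.3. With probability at least $1-2e^{-2y}$,
$$\sup_aL_1(a)\le C\log^{3/4}n+\sqrt{\log(2n^2+2)+y}.$$
This proves (a).

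In case (b), the summands of $D_B(a)$ are martingale differences with conditional range at most 1. The Azuma–Hoeffding inequality gives $\mathbb P(|D_B(a)|>t)\le2e^{-2t^2/n}$. The same union bound now applies without the term from Lemma 4.3. ∎

We also need a standard estimate of Rademacher–Menshov type. For $\xi\in\mathbb R^n$, let $V(\xi)^2$ be the maximum of $\sum_\Lambda(\sum_{j\in\Lambda}\xi_j)^2$ over all families of disjoint integer intervals $\Lambda$. By the Cauchy–Schwarz inequality, the sum of $\xi$ over a union of at most $r$ intervals has absolute value at most $\sqrt r\,V(\xi)$.

**Lemma 4.5:** If the $\xi_j$ are independent and centered, with variances at most $\sigma^2$, then $\mathbb EV(\xi)^2\le C\sigma^2n\log n$.

*Proof:* An interval with length in $(2^{k-1},2^k]$ lies in one of the windows $(i2^k,(i+2)2^k]$. A window contains at most three disjoint intervals of this kind. The sum over each is bounded by twice the largest absolute partial sum in the window. For a given $k$, every index is in at most two windows. By Doob's inequality, each $k$ therefore contributes at most $C\sigma^2n$. There are at most $C\log n$ values of $k$. ∎

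Put $\xi^t_j=I\{S_j\ge t\}-e^{-t}$, which has variance at most $e^{-t}$. Define
$$L_2=n^{-1/2}\int_0^\infty V(\xi^t)\,dt,\qquad L_3=n^{-1/2}V(\tau_1-1,\dots,\tau_n-1).$$
Lemma 4.5 and Minkowski's inequality give
$$\mathbb EL_2^2+\mathbb EL_3^2\le C\log n.\tag{11}$$

### D. The Lower Bound

Call $a\in\mathcal A$ *generic* if the $2n$ numbers $a_j$ and $a_j+S_j$ are distinct. Put
$$L(a)=4L_1(a)+4L_2+L_3,\qquad \Xi=\sum_{l\le n}\tau_l+x^2\max_{j\le n}S_j+4x\Big|\sum_{j\le n}S_j-n\Big|.$$
The following inequality holds on every sample path.

**Lemma 4.6:** If $x\ge2$, $\theta\ge1/2$ and $a\in\mathcal A$ is generic, then
$$F_n(a)\ge n\Big(2x-\theta-CL(a)^2\big(\sqrt{x/\theta}+\log n\big)\Big)-\Xi.\tag{12}$$

*Proof:* Let $Z(u)=\#\{j\le n:a_j<u\le a_j+S_j\}$. This function starts and ends at 0 and has jumps $\pm1$. Arrival $l$ lifts it to the level $Y_l=X_l(a)+1$. For $1\le i\le n$, define
$$r_i=\#\{l:Y_l=i\},\qquad w_i=i\cdot\operatorname{Leb}\{u:Z(u)=i\},$$
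and let $\bar r_i=\sum_{k\ge i}r_k$ and $\bar w_i=\sum_{k\ge i}w_k$. Note that $\bar r_1=n$ and $\bar w_1=\sum_jS_j$.

*Service times.* The set $B_i=\{u:Z(u)\ge i\}$ consists of $r_i$ intervals of the form $(\alpha,\beta]$. There are as many downward steps from each level as upward steps to it. Therefore
$$\bar r_i=\sum_jI\{a_j+S_j\in B_i\}=\sum_jP_{B_i}(a_j)+D_{B_i}(a).$$
On the other hand,
$$\bar w_i=\int_{B_i}Z(u)\,du=\sum_jP_{B_i}(a_j)+\int_0^\infty\sum_j\xi_j^t\,I\{a_j+t\in B_i\}\,dt.$$
Because $a$ is nondecreasing, the set $\{j:a_j+t\in B_i\}$ is a union of at most $r_i$ integer intervals. It follows that
$$|\bar w_i-\bar r_i|\le(L_1(a)+L_2)\sqrt{nr_i}.\tag{13}$$

*Holding cost.* We have $Y_1=1$ and $Y_{l+1}\le Y_l+1$. So the set $\{l:Y_l\ge i\}$ is also a union of at most $r_i$ integer intervals. Writing $Y_l=\sum_iI\{Y_l\ge i\}$, we get
$$\sum_l\tau_lX_l(a)\ge\sum_i i\,r_i-L_3\sum_i\sqrt{nr_i}-\sum_l\tau_l.\tag{14}$$

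*Running cost.* Let $\psi(i)=x^2/i$ for $i\ge x/2$, and let $\psi(i)=4(x-i)$ for $i<x/2$. Then $\psi$ is 4-Lipschitz and $0\le\psi(i)\le\min\{4x,x^2/i\}$. Hence
$$x^2\big(a_n+\max_jS_j\big)\ge\sum_i\frac{x^2}{i}w_i\ge\sum_i\psi(i)w_i.$$
Summation by parts and (13) give
$$\sum_i\psi(i)w_i\ge\sum_i\psi(i)r_i-4x|\bar w_1-\bar r_1|-4(L_1(a)+L_2)\sum_i\sqrt{nr_i}.$$

*Combining the bounds.* Put $g(i)=i+\psi(i)-2x$. The last two inequalities and (14) yield
$$F_n(a)\ge2xn+\sum_i\big(g(i)r_i-L(a)\sqrt{nr_i}\big)-\Xi.\tag{15}$$
Here $g(i)=(i-x)^2/i$ for $i\ge x/2$, and $g(i)=2x-3i$ otherwise. Thus $g(i)\ge(i-x)^2/(2x)$ for $i\le2x$, and $g(i)\ge i/4$ for $i>2x$. Consequently,
$$\sum_{i\le n}\frac1{g(i)+\theta}\le\frac1\theta+\pi\sqrt{2x/\theta}+4\log n.$$
Finally,
$$L(a)\sqrt{nr_i}\le(g(i)+\theta)r_i+\frac{nL(a)^2}{4(g(i)+\theta)}.$$
Substituting this into (15) proves (12). ∎

*Proof of Theorem 3(ii) and (iii):* Fix a policy and let $n=\lceil x^3\rceil$. Split the customers into consecutive blocks of size $n$. In Lemma 4.1(a), discard all overlaps between different blocks and all running time between blocks. For $k$ a multiple of $n$, this bounds $J_k$ below by a sum with one term $F_n(a)$ for each block. That term uses the block's own $\tau_l$ and $S_j$, and its schedule $a$ consists of the block's clock readings, shifted to start at 0. It suffices to bound the mean of each term.

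Let $\varepsilon$ be uniform on $(0,x^{-2})$ and independent of everything else. Put $a'_j=a_j+(j-1)\varepsilon$. Then $X_l(a')\le X_l(a)$, so $F_n(a)\ge F_n(a')-n$. Almost surely, the $2n$ numbers $a'_j$ and $a'_j+S_j$ are distinct.

Let $a''_j=\min\{a'_j,n\}$. If $a'_n\le n$, then Lemma 4.6 applies to $a'=a''$. Otherwise $F_n(a')\ge x^2n\ge2xn$. Also,
$$\mathbb E\,\Xi\le n+x^2(1+\log n)+4x\sqrt n\le Cn.$$
So for every $\theta\ge1/2$,
$$\mathbb EF_n(a)/n\ge2x-\theta-C-C\big(\sqrt{x/\theta}+\log x\big)\,\mathbb EL(a'')^2.$$

For any policy, Lemma 4.4(a) and (11) give $\mathbb EL(a'')^2\le C\log^{3/2}x$. The choice $\theta=x^{1/3}\log x$ proves (ii).

Under a size-aware policy, $u(t_j)$ is determined before $S_j$ is seen. Then Lemma 4.4(b) applies to $a''$, and $\mathbb EL(a'')^2\le C\log x$. The choice $\theta=x^{1/3}\log^{2/3}x$ proves (iii). ∎

## V. The Value of Information

Subtracting the bounds of Theorems 2 and 3 from those of Theorem 1 gives the following statements.

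**Corollary 1:** Let $x\to\infty$ with $\rho+\lambda s/h=o(x^{1/3})$. This holds, in particular, when $c\to\infty$ and the other parameters are fixed. Then:

(i) $v-v_A=(\kappa+o(1))\,hx^{1/3}$;

(ii) $v-v_S=O(hx^{1/3}\log^{2/3}x)$;

(iii) $v-v_F=\Theta(hx^{1/3}\log x)$.

The limit on possible savings extends to heavily loaded systems, by (4) and Theorem 3(ii).

**Corollary 2:** If $x\ge\max\{2,\rho\}$, then
$$v-v_F\le Ch\big(x^{1/3}\log x+(\lambda s/h)^{2/3}x^{-1/3}\big).$$
In particular, let $\lambda\to\infty$ with $\mu$, $h$, $s$ and the ratio $c/\lambda\ge h/\mu$ fixed. Then $v=\Theta(\lambda)$ and $v-v_F=O(\lambda^{1/3}\log\lambda)$.

## VI. Conclusions

When the running cost $c$ grows and the other parameters stay fixed, complete knowledge of the future reduces the cost of the optimal policy of Feinberg and Zhang by a fraction of exact order $c^{-1/3}\log c$. Knowledge of the arrival epochs alone gives a fraction of order $c^{-1/3}$, with an explicit constant. The full logarithmic factor requires service times to be known before their customers arrive.

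Two questions remain open. For size-aware policies, the saving is determined only up to a factor $\log^{2/3}x$. For the heavy-load scaling of Corollary 2, we have proved an upper bound on the saving but have no matching policy.

## References

[1] R.L. Bray, The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$, arXiv:2601.14538, 2026.

[2] S. Browne and O. Kella, Parallel service with vacations, *Operations Research*, 43, 1995, pp 870–878.

[3] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla and S. Shakkottai, Online batching with lookahead: adversarial limits and stochastic gains, arXiv:2610.16013, 2026.

[4] H.E. Daniels and T.H.R. Skyrme, The maximum of a random walk whose mean path has a maximum, *Advances in Applied Probability*, 17, 1985, pp 85–99.

[5] E. Feinberg and X. Zhang, Switching on and off the full capacity of an $M/M/\infty$ queue, *Proceedings of the IEEE Conference on Decision and Control*, 2011.

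[6] E. Feinberg and X. Zhang, Optimal switching on and off the entire service capacity of a parallel queue, *Probability in the Engineering and Informational Sciences*, 29, 2015; arXiv:1308.0039.

[7] S. Janson, G. Louchard and A. Martin-Löf, The maximum of Brownian motion with parabolic drift, *Electronic Journal of Probability*, 15, 2010; arXiv:1002.0497.

[8] T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, *Combinatorica*, 9, 1989, pp 161–187.

[9] T. Lu, R. Ren and S. Liu, Stochastic aggregation with prescribed resources and additive delay, arXiv:2611.13757, 2026.

[10] W.T. Rhee and M. Talagrand, Exact bounds for the stochastic upward matching problem, *Transactions of the American Mathematical Society*, 307, 1988, pp 109–125.

[11] P.W. Shor, The average-case analysis of some on-line algorithms for bin packing, *Combinatorica*, 6, 1986, pp 179–200.

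[12] J. Spencer, M. Sudan and K. Xu, Queuing with future information, *The Annals of Applied Probability*, 24, 2014, pp 2091–2142.

[13] M. Talagrand, Matching theorems and empirical discrepancy computations using majorizing measures, *Journal of the American Mathematical Society*, 7, 1994, pp 455–537.

[14] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, Cham; 2021.
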